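# When is a digraph determined by its two symmetrizations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional Haar framelets on a digraph with adjacency matrix $W$ are built from two weighted undirected graphs, the off-diagonal parts of $(I+W)(I+W)^\top$ and $(I+W)^\top(I+W)$. We find how often this pair loses information. A random digraph with arc probability $p$ bounded away from $1$ becomes determined by its pair at the sharp threshold $4np=\log n+\log\log n+O(1)$. For each fixed $p$ we give the exact asymptotics of the probability of failure and identify the typical obstruction. In particular, the proportion of digraphs on $n$ vertices that are not determined is asymptotic to $\frac12n^44^{-n}$.

**Keywords:** digraph signals · symmetrization · Gram mates · random digraphs · sharp threshold

## 1 Introduction and motivation

Much of the data now studied in harmonic analysis lives on networks, and many of these, such as citation graphs and the web, are directed. Most clustering methods need a symmetric adjacency matrix, so a digraph is often replaced by undirected graphs before the analysis begins [14]. Chui, Mhaskar and Zhuang [4] use two such graphs, one for each coordinate of the unit square. Xiao and Zhuang [16] construct adaptive directional Haar tight framelets on the same principle. They attach to a digraph $\mathcal G=(V,W)$ the graphs $\mathcal G^x,\mathcal G^y$ with weights
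$$W^x=\operatorname{off}(AA^\top),\qquad W^y=\operatorname{off}(A^\top A),\qquad A=I+W,\tag{1}$$
where $\operatorname{off}$ sets the diagonal to zero. Every later step of their construction uses only this pair.

The motivation offered in [16] is that a matrix is determined by its two Gram matrices. This is not literally true, as a directed cycle and its reverse show. Deleting the diagonals loses more: the pair (1) need not even determine the number of arcs (Example 3).

In this paper, digraphs have vertex set $\{1,\dots,n\}$, no loops and no weights. Opposite arcs are allowed. Two distinct digraphs with the same pair (1) are *mates*, and a digraph without a mate is *determined*. We study two problems.

1) How many arcs does a typical digraph need in order to be determined?
2) How many digraphs are not determined, and what do they look like?

For the first problem, let $D(n,p)$ contain each arc independently with probability $p$. A weak component consisting of a single arc can be reversed without changing (1). We show that these components govern the answer: if $4np=\log n+\log\log n+\kappa$, then $D(n,p)$ is determined with limiting probability $\exp(-e^{-\kappa}/4)$. Above this window it is determined with high probability at every density bounded away from $1$ (Theorem 2). The threshold is half of the threshold for weak connectivity, which is the standing assumption in [16].

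For the second problem, fix $p$ and put $q=1-p$. We prove that the probability of having a mate is asymptotic to
$$\tfrac12\,n^4p^6q^2(p^2+q^2)^{2n-8}.$$
Almost every exceptional digraph has exactly one mate. It arises by exchanging the heads of two arcs and is not isomorphic to the original (Theorem 3).

The closest earlier work keeps the diagonals. Distinct binary matrices with $AA^\top=BB^\top$ and $A^\top A=B^\top B$ are called *Gram mates*. Everett and Borgatti [6] suggested that passing to the two Gram matrices rarely loses information. Kirkland [11] showed that two independently chosen matrices are very unlikely to be Gram mates, which is a different question from whether one matrix has any mate at all. Kim and Kirkland [10] classified Gram mates whose difference has rank at most two, and our typical obstruction is the simplest rank-one case. We know of no published asymptotic formula for the proportion of matrices with a Gram mate; Corollary 1 gives one.

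Related uniqueness theorems concern different data, namely shredded matrices [2] and generalized spectra [15]. The latter work relies on an exact rational orthogonal matrix relating two mates. No such matrix need exist here.

Our main argument has two stages. First, a matrix is the mate of only a few typical matrices, so a mate of a random matrix must itself look random. This forces an approximate orthogonal relation between the two to be close to $\pm I$. Second, the equations for a mate become linear once the difference of the two matrices is fixed, and we sum over differences according to their rank.

The paper thus contributes a rigidity theorem for random binary matrices, a sharp threshold, and an exact asymptotic count. Section 2 proves the first of these and Section 3 the other two. Examples and remarks follow in Sections 4 and 5. Three auxiliary lemmas are proved in Section 6.

## 2 Rigidity of random binary matrices

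For real $n\times n$ matrices, write $A\sim B$ if
$$\operatorname{off}(AA^\top)=\operatorname{off}(BB^\top)\quad\text{and}\quad\operatorname{off}(A^\top A)=\operatorname{off}(B^\top B).$$
We denote by $A_i$ the $i$th row of $A$, by $J$ an all-ones matrix, and by $\|\cdot\|$ and $\|\cdot\|_F$ the operator and Frobenius norms. A *line* is a row or a column. Put
$$q=1-p,\qquad d=np,\qquad h=d\log(e/p).$$
In this section $n$ is large and $p=p(n)$ is in one of two regimes:

- **(S)** $p\to0$ and $d\ge n^{1/100}$;
- **(D)** $p$ stays in a compact subinterval of $(0,1)$.

Fix $K>0$. Positive constants $C,c$ may change from line to line, and may depend on $K$ and on the interval in (D).

Let $\mu$ be the law of a matrix with independent Bernoulli$(p)$ entries. Let $\mathbb P$ be $\mu$ conditioned on an arbitrary fixed binary diagonal. All bounds are uniform in that diagonal. For binary $A,B$ we write
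$$X=\frac{A-pJ}{\sqrt{dq}},\qquad Y=\frac{B-pJ}{\sqrt{dq}}.$$
Under $\mu$, the entries of $X$ have mean $0$ and variance $1/n$.

We need three lemmas whose proofs are deferred to Section 6. The first is a version of the standard blowing-up argument [12].

**Lemma 1.** *Let $Z=(\Xi-pJ)/\sqrt{dq}$, where $\Xi$ is an $m\times n$ matrix with independent Bernoulli$(p)$ entries. Let $g\ge0$ be $1$-Lipschitz for $\|\cdot\|_F$, and put $\bar g=(\mathbb E\,g(Z)^2)^{1/2}$. Then, for $0<t\le1$,*
$$\Pr\big(|g(Z)-\bar g|\ge t\sqrt m\big)\le2\exp(-t^4mdq/4).$$

The second is a weighted form of the Halász-type inequality of Ferber, Jain and Zhao [7, Theorem 1.11], proved by their method. Here $|a|$ is the number of nonzero entries of $a$.

**Lemma 2.** *Suppose the columns of an integer matrix $M$ split into $L$ groups, each consisting of $\rho$ linearly independent vectors. For every $y$ and every $\lambda>0$,*
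$$\sum_{a\in\{0,1\}^{L\rho}:\ Ma=y}\lambda^{|a|}\le\Big(\int_0^1|1+\lambda e^{2\pi it}|^L\,dt\Big)^{\rho}.\tag{2}$$
*In particular, if $a$ has independent Bernoulli$(p)$ entries, then*
$$\Pr(Ma=y)\le\theta_L^{\,\rho},\qquad \theta_L:=\int_0^1|q+pe^{2\pi it}|^L\,dt\le(1+2Lpq)^{-1/2}.\tag{3}$$

Given a constant $C_0$, call a binary matrix $B$ *regular* if its line sums are at most $C_0d$ and $\|B-pJ\|\le C_0\sqrt d$. Such a matrix has at most
$$p|R||S|+C_0\sqrt{d|R||S|}\tag{4}$$
ones in any block $R\times S$.

Put $k_0=\lceil n/\log^2n\rceil$ if $p\le\log^{-4}n$, and $k_0=\lceil n/\sqrt{\log n}\rceil$ otherwise. In both cases $k_0h=o(nd)$. Part (iii) below is a coin-weighing property in the sense of Erdős and Rényi [5].

**Lemma 3.** *There are a constant $C_0$ and a set $\mathcal A$ of binary matrices, closed under transposition, with $\mathbb P(\mathcal A^c)=o(1)$ in (S) and $\mathbb P(\mathcal A^c)=O(e^{-Kn})$ in (D), such that every $A\in\mathcal A$ has the following properties.*

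(i) *Every binary $B\sim A$, including $A$ itself, is regular. In (S), all line sums of $A$ lie in $[d/2,2d]$.*

(ii) *For every binary $B\sim A$ there is an orthogonal $O_*$ with $\|X-YO_*\|_F\le C\sqrt n\,d^{-1/4}$.*

(iii) *No $v\in\{0,\pm1\}^n$ with $\sqrt d\le|v|\le2C_0d$ is orthogonal to each of the first $k_0$ rows of $A$.*

The next lemma is the first stage of the argument. Its third step is in the spirit of [1] and [9], where linear maps that nearly preserve Boolean values are shown to be nearly trivial.

**Lemma 4.** *Fix $\eta>0$. Outside a set of $\mathbb P$-probability $e^{-c_\eta nd}$, where $c_\eta>0$, every $A\in\mathcal A$ has the following property: for each binary $B\sim A$ there is $\sigma\in\{\pm1\}$ with $\|X-\sigma Y\|_F^2\le\eta n$.*

*Proof.* Fix a small $\varepsilon>0$. Call a set *negligible* if its $\mu$-measure is at most $e^{-c_\varepsilon nd}$ for some $c_\varepsilon>0$. Since $\mathbb P\le\min(p,q)^{-n}\mu=e^{o(nd)}\mu$, we may work under $\mu$ and discard negligible sets. The constants $C$ below do not depend on $\varepsilon$.

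Let $m=\lceil\varepsilon n\rceil$. A prime denotes the first $n-m$ rows of a matrix, and a double prime the last $m$ rows.

1) *Short lists.* For a binary $B'$, let $\mathcal L(B')$ consist of all $A'$ with $A\in\mathcal A$ and $\operatorname{off}(A'A'^\top)=\operatorname{off}(B'B'^\top)$. There are at most $p^{-C_0d}(1+p)^n\le e^{Ch}$ binary rows of sum at most $C_0d$. Hence there are $e^{o(nd)}$ choices for the first $k_0$ rows of $A'$.

The inner products of each later row with these rows are prescribed. By Lemma 3(iii), two choices for that row differ in fewer than $\sqrt d$ places, so there are at most $(n+1)^{\sqrt d}=e^{o(d)}$ choices. Thus $|\mathcal L(B')|\le e^{o(nd)}$, uniformly in $B'$.

The same count shows that a given $B$ satisfies $B\sim A$ for at most $e^{o(nd)}$ matrices $A\in\mathcal A$. By regularity, the numbers of ones in such $A$ and $B$ differ by $O(n\sqrt d)$, so $\mu(A)\le e^{o(nd)}\mu(B)$. Consequently,
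$$\mathcal S\text{ negligible}\ \Longrightarrow\ \{A\in\mathcal A:\ A\sim B\text{ for some }B\in\mathcal S\}\text{ negligible}.\tag{5}$$

2) *The top rows predict the bottom rows.* Let $\tau=d^{-1/8}$, and let $\Pi$ be the spectral projection of $X'^\top X'$ for the interval $[0,\tau^2]$.

For $i\le n-m$, the distance from $X_i$ to the span of the earlier rows has conditional second moment at least $\varepsilon$. By Lemma 1, it is less than $\sqrt\varepsilon/2$ with conditional probability at most $2e^{-\varepsilon^2dq/64}$. A union bound over sets of $m$ indices shows that, outside a negligible set, this happens for fewer than $m$ rows.

The remaining rows of $X'$ number at least $n-2m$. They form a matrix $G$ whose singular values have product at least $(\sqrt\varepsilon/2)^n$. On $\mathcal A$ we have $\|G\|\le C$, so only $o(n)$ of these singular values are at most $\tau$. As $G^\top G\preceq X'^\top X'$, we get $\operatorname{rank}\Pi\le4\varepsilon n$.

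Given any $A'$ with this rank bound, $\mathbb E\|X''\Pi\|_F^2\le4\varepsilon m$. By Lemma 1 we may therefore assume that $\|X''\Pi\|_F\le3\sqrt{\varepsilon m}$.

For each pair $(A',B')$, fix an orthogonal $O=O(A',B')$ minimizing $\|X'-Y'O\|_F$. Let $B\sim A$, take $O_*$ from Lemma 3(ii), and put $\Delta=O^\top-O_*^\top$. Minimality gives $\|X'\Delta\|_F\le C\sqrt n\,d^{-1/4}$, and so
$$\|(I-\Pi)\Delta\|_F\le\tau^{-1}\|X'\Delta\|_F=o(\sqrt n).$$
Using $\|\Delta\|\le2$ and $\|X''\|\le C$, we obtain
$$\|X''-Y''O\|_F\le\|X''\Delta\|_F+o(\sqrt n)\le2\|X''\Pi\|_F+o(\sqrt n)\le7\sqrt{\varepsilon m}.\tag{6}$$

3) *$O$ is close to a signed permutation.* Fix $B'$ and $A'\in\mathcal L(B')$, which fixes $O$, and let $B''$ have independent Bernoulli$(p)$ entries. Let $g(Y'')$ be the Frobenius distance from $Y''O$ to $(\mathbb Z^{m\times n}-pJ)/\sqrt{dq}$. Put
$$\delta_j=\sum_l\operatorname{dist}(O_{lj},\mathbb Z)^2\le1.$$
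An entry $\zeta$ in column $j$ of $(B''-pJ)O+pJ$ satisfies
$$|\mathbb Ee^{2\pi i\zeta}|=\prod_l(1-4pq\sin^2\pi O_{lj})^{1/2}\le e^{-8pq\delta_j}.$$
Also $1-|\mathbb Ee^{2\pi i\zeta}|\le2\pi^2\,\mathbb E\operatorname{dist}(\zeta,\mathbb Z)^2$. Since $8pq\delta_j\le2$, it follows that $\mathbb E\operatorname{dist}(\zeta,\mathbb Z)^2\ge pq\delta_j/9$. Hence
$$\mathbb E\,g^2\ge\frac m{9n}\sum_j\delta_j.$$
If $\sum_j\delta_j\ge576\varepsilon n$, then $\bar g\ge8\sqrt{\varepsilon m}$, and Lemma 1 bounds the probability of $g\le7\sqrt{\varepsilon m}$ by $2e^{-\varepsilon^2mdq/4}$.

Summing over $\mathcal L(B')$, we see that those $B$ for which some $A'\in\mathcal L(B')$ has both $\sum_j\delta_j\ge576\varepsilon n$ and $g\le7\sqrt{\varepsilon m}$ form a negligible set. By (5) and (6), we may assume that $\sum_j\delta_j<576\varepsilon n$ for every $B\sim A$.

If $\delta_j<1/9$, the integer vector nearest to column $j$ of $O$ is a signed coordinate vector $\pm\mathbf e_l$, and $|O_{lj}|>17/18$. Different such columns have different $l$. Complete these choices to a signed permutation matrix $P_1$. Then $\|O-P_1\|_F^2\le36\sum_j\delta_j$. Together with (6) and the minimality of $O$, this gives
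$$\|X-YP_1\|_F\le C\sqrt{\varepsilon n}.\tag{7}$$

4) *The permutation is close to $\pm I$.* Applying (7) to transposes gives a signed permutation matrix $P_2$ with $\|X-P_2Y\|_F\le C\sqrt{\varepsilon n}$. Thus $\|X-P_2XP_1^\top\|_F\le C\sqrt{\varepsilon n}$. For fixed $P_1,P_2$, on the other hand,
$$\mathbb E\|X-P_2XP_1^\top\|_F^2=2n-\frac2n\operatorname{tr}P_1\operatorname{tr}P_2.$$
Apply Lemma 1 to half of this norm, with $t=\sqrt\varepsilon$, and sum over the $(2^nn!)^2=e^{o(nd)}$ pairs. Outside a negligible set, we get $\operatorname{tr}P_1\operatorname{tr}P_2\ge(1-C\varepsilon)n^2$.

With $\sigma=\operatorname{sign}\operatorname{tr}P_1$, this implies $\|P_1-\sigma I\|_F^2\le C\varepsilon n$. By (7), $\|X-\sigma Y\|_F^2\le C\varepsilon n$, and we choose $\varepsilon$ with $C\varepsilon\le\eta$. ∎

We can now pass from approximate to exact equality.

**Theorem 1.** *Let $A$ have law $\mathbb P$.*

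(a) *In regime (S), with probability $1-o(1)$, the only binary $B\sim A$ is $A$.*

(b) *In regime (D), for every $K$ there is a constant $M$ such that, with probability $1-O(e^{-Kn})$, every binary $B\sim A$ differs from $A$ in at most $M$ entries.*

*Proof.* Let $\mathcal E$ be the set of all matrices $\pm B_1-B_2$ with $B_1,B_2$ regular. Their entries lie in $\{-2,-1,0,1\}$. For $A$, $B$ and $\sigma$ as in Lemma 4, the matrix $E=\sigma B-A$ belongs to $\mathcal E$, and $A+E\sim A$. We shall sum
$$\pi(E):=\mathbb P(A\in\mathcal A,\ A+E\sim A)$$
over the possible $E$.

1) *A bound for one $E$.* We claim that there are constants $\gamma_L>0$, with $\gamma_L\to\infty$ as $L\to\infty$, such that the following holds for fixed $L,\varepsilon$ and large $n$. Suppose the columns of a submatrix $E_{R,S}$ split into $L$ groups of $\rho$ independent vectors, where $|R|\le\rho/\varepsilon$ and $|R\cup S|\le n/8$. Then
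$$\pi(E)\le e^{-\gamma_L\rho h}.\tag{8}$$

Condition on all entries of $A$ outside the block $(R\cup S)^c\times S$, which avoids the diagonal. For $i\in R$ and $j\notin R$, the relation $A+E\sim A$ gives
$$\langle E_i,A_j\rangle=-\langle A_i+E_i,E_j\rangle.$$
So each row $a$ of the block must solve a prescribed system $E_{R,S}\,a=y$. In (D), the bound (3) and $h\le n$ give (8) with $\gamma_L=\frac14\log(1+2L\inf pq)$.

In (S), Lemma 3(i) and (4) show that on $\mathcal A$ the block contains $w\ge L\rho d/4$ ones. Such a filling has probability at most $p^w\le p^{L\rho d/8}p^{w/2}$. Moreover,
$$\int_0^1|1+\sqrt p\,e^{2\pi it}|^L\,dt\le\Big(\sum_j\binom Lj^2p^j\Big)^{1/2}\le e^{L^2p/2}.$$
Applying (2) to each row gives $\pi(E)\le p^{L\rho d/8}e^{L^2\rho d/2}$. Since $p\to0$, this proves (8) with $\gamma_L=L/10$.

2) *Counting, and choice of constants.* Over a four-letter alphabet, the number of words of length $N$ that differ from a given word in at most $w$ places is at most
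$$x^{-w}(1+3x)^N\qquad(0<x\le1).\tag{9}$$
Taking $x=p$ shows that a line of a member of $\mathcal E$ has at most $e^{Ch}$ possible values. A matrix of rank $r$ is determined by the $r$ rows and $r$ columns through a nonsingular $r\times r$ submatrix. Hence, for a constant $C_1$, at most $e^{C_1rh}$ members of $\mathcal E$ have rank at most $r$. The same bound counts their submatrices of rank at most $r$ in any given position.

In (S) put $r_0=1$. In (D) choose a constant integer $r_0\ge1$ with $\gamma_1r_0h/2\ge Kn$. Then choose positive constants $\varepsilon,L,\alpha$, in this order, so that
$$\varepsilon\le\min\Big(\frac1{r_0},\frac{\gamma_1}{8C_1}\Big),\qquad \varepsilon\gamma_L\ge C_1+\gamma_1r_0,\qquad \alpha\le\min\Big(\frac{\gamma_1}{24L^2},\frac1{20(L+1)}\Big).$$

3) *Rank greater than $\alpha n$.* By Lemma 4, we need only consider $E$ with $\|E-(\sigma-1)pJ\|_F^2\le\eta nd$. All but $4\eta nd$ entries of such an $E$ equal a fixed integer nearest to $(\sigma-1)p$. By (9) with $x=\eta p$, there are at most $2\exp(4\eta\log(e/\eta)\,nh)$ such matrices.

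Apply (8), with one group, to a nonsingular submatrix of order $\lceil\alpha n\rceil$. It gives $\pi(E)\le e^{-\gamma_1\alpha nh}$. For small enough $\eta$, the total is at most $e^{-cnh}$.

4) *Rank $r$ with $1\le r\le\alpha n$.* Put $\rho=\lceil\varepsilon r\rceil$. Remove groups of $\rho$ independent columns from $E$ for as long as possible. Separately, do the same with rows.

Suppose one of the two processes yields $L$ groups. By symmetry, assume it is the column process. Let $R$ index a basis of the row space, so that restricting to $R$ preserves independence of columns. By (8), these $E$ contribute at most
$$e^{C_1rh}e^{-\varepsilon\gamma_Lrh}\le e^{-\gamma_1r_0rh}.\tag{10}$$

Otherwise there are sets $R,S$ of size $Lr$ such that deleting either the rows $R$ or the columns $S$ leaves rank less than $\varepsilon r$. To specify such an $E$, it suffices to give the two sets, the two remaining submatrices, and $E_{R,S}$. By (4), the last of these has at most $w=2pL^2r^2+2C_0Lr\sqrt d$ nonzero entries. So the number of these $E$ is at most
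$$n^{2Lr}\,e^{2C_1\varepsilon rh}\,p^{-w}(1+3p)^{L^2r^2}\le\exp\Big(\big(\tfrac{\gamma_1}4+3L^2\alpha+o(1)\big)rh\Big)\le e^{\gamma_1rh/2}.$$
Each has $\pi(E)\le e^{-\gamma_1rh}$, by (8) applied to a nonsingular submatrix of order $r$. They therefore contribute at most
$$e^{-\gamma_1rh/2}.\tag{11}$$

5) *Conclusion.* Sum (10) over $r\ge1$ and (11) over $r\ge r_0$. Adding the exceptional probabilities from step 3 and Lemmas 3 and 4, we get $o(1)$ in (S) and $O(e^{-Kn})$ in (D).

In (S), only $E=0$ remains. In (D), there also remain the matrices of the second kind in step 4 with $r<r_0$. For them $\varepsilon r<1$, so they vanish outside $R\times S$ and have at most $M=(Lr_0)^2$ nonzero entries.

Finally, $\sigma=-1$ is impossible, because $-B-A$ is nonzero at each of the $(1+o(1))nd$ ones of $A$. Hence $E=B-A$. ∎

## 3 Digraphs determined by their symmetrizations

If $W$ is the adjacency matrix of $D(n,p)$, then $A=I+W$ has law $\mathbb P$ with unit diagonal. We first supplement Theorem 1 at very low densities, and then analyse the bounded differences left by part (b).

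### 3.1 The sharp threshold

**Theorem 2.** *Suppose that $n^2p\to\infty$, $\limsup p<1$, and*
$$4np-\log n-\log\log n\to\kappa\in[-\infty,\infty].$$
*Then the probability that $D(n,p)$ is determined tends to $\exp(-e^{-\kappa}/4)$. This limit is read as $0$ for $\kappa=-\infty$ and $1$ for $\kappa=\infty$.*

*Proof.* By passing to subsequences, we may assume that (S) holds, that (D) holds, or that $d\le n^{1/100}$. Regime (S) is covered by Theorem 1(a). In (D), Theorem 1(b) leaves only polynomially many nonzero differences $E$, and each has $\pi(E)\le e^{-\gamma_1h}$ by (8). Assume from now on that $d\le n^{1/100}$.

1) *Isolated arcs.* Let $N$ count the weak components consisting of a single arc. For fixed $s$, its $s$th factorial moment is
$$n(n-1)\cdots(n-2s+1)\,p^sq^{4sn+O(1)}=(1+o(1))\lambda^s,\qquad\lambda=nde^{-4d}.$$
The hypotheses give $\lambda\to e^{-\kappa}/4$. By the method of moments, or the first and second moments when $\kappa$ is infinite, $\Pr(N=0)\to\exp(-e^{-\kappa}/4)$.

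Reversing an isolated arc gives a mate, which settles the case $\kappa=-\infty$. In the other cases $d\ge\frac15\log n$, and it suffices to show that, with high probability, every mate arises by reversing isolated arcs.

2) *Typical properties.* Let $U$ be the underlying multigraph. Call a cycle of $U$ *short* if its length is $2$, $3$ or $4$. With high probability:

- (P1) no set of at most $12$ vertices spans more arcs than it has vertices;
- (P2) every vertex on a short cycle has in-degree and out-degree at least $5$;
- (P3) no weak component is a directed path or directed cycle on at least $3$ vertices.

Indeed, the expected numbers of violations of (P1) and (P2) are $O(d^{13}/n)$ and $O(d^8e^{-d})$. For (P3), components with $s$ vertices contribute at most $2nd^{s-1}e^{-ps(2n-s-2)}$. The terms with $3\le s\le10$ total $O(nd^9e^{-6d})=o(1)$, and the others total at most $2n\sum_{s\ge11}(de^{1-d})^s=o(1)$.

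3) *Free edges.* For $u\ne v$, formula (1) reads
$$W^x_{uv}=W_{uv}+W_{vu}+\sum_wW_{uw}W_{vw},\qquad W^y_{uv}=W_{uv}+W_{vu}+\sum_wW_{wu}W_{wv}.\tag{12}$$
Let $H$ be the simple graph of pairs with $W^x_{uv}W^y_{uv}>0$. Every digraph $\widehat W$ with the same pair as $W$ has all its arcs on edges of $H$.

Call an edge $uv$ of $H$ *free* if $W^x_{uv}=1$ and it lies on no triangle or $4$-cycle of $H$. If $uv$ is free and $w\ne u$ is an $H$-neighbour of $v$, then (12) gives
$$\widehat W_{uv}+\widehat W_{vu}=1,\qquad W^x_{uw}=\widehat W_{uv}\widehat W_{wv},\qquad W^y_{uw}=\widehat W_{vu}\widehat W_{vw}.\tag{13}$$

We claim that both ends of a non-free edge lie on one short cycle of $U$. By (12) and (P1), an edge of $H$ absent from $U$ is a diagonal of a $4$-cycle of $U$. Given a triangle or $4$-cycle of $H$ that uses such diagonals, replace each of them by its $4$-cycle. The result is a connected subgraph of $U$ on at most $12$ vertices, so by (P1) it contains just one cycle. Its other edges remain bridges when the diagonals are restored. Hence all vertices of the given cycle of $H$ lie on that $4$-cycle of $U$.

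A triangle or $4$-cycle of $H$ without such diagonals is itself a short cycle of $U$. Any remaining non-free edge has $W_{uv}+W_{vu}=2$ and is a $2$-cycle. This proves the claim.

4) *Reconstruction.* By (P1), short cycles are vertex-disjoint. A vertex $v$ on a short cycle therefore meets at most three non-free edges. By (P2), it has two free incoming arcs and two free outgoing arcs. By (13), these four arcs belong to $\widehat W$. A second use of (13) shows that $\widehat W$ and $W$ agree on all arcs at $v$.

At any other vertex, all edges are free. For each two of them, (13) tells whether both enter, both leave, or one enters and one leaves. If one edge is reversed in $\widehat W$, it must form a pair of the third type with every other edge at that vertex, and those edges are reversed as well. In particular, the vertex has in-degree and out-degree at most $1$.

Thus a reversal propagates through a whole component, which must be a directed path or a directed cycle. By (P3), it is an isolated arc. ∎

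### 3.2 The exact probability of failure

Let $i,j,k,l$ be distinct vertices such that $i\to k$ and $j\to l$ are arcs, while $i\to l$ and $j\to k$ are not. We call the two arcs a *twin switch* if rows $i,j$ of $A=I+W$ agree outside columns $k,l$, and columns $k,l$ agree outside rows $i,j$.

Replacing the two arcs by $i\to l$ and $j\to k$ then amounts to exchanging two rows of $A$. It also amounts to exchanging two columns. So it preserves both Gram matrices and produces a mate.

**Theorem 3.** *Fix $p\in(0,1)$ and put $\theta=p^2+q^2$. For some $c>0$, the probability that $D(n,p)$ is not determined equals*
$$\big(1+O(e^{-cn})\big)\,\frac{n(n-1)(n-2)(n-3)}2\;p^6q^2\,\theta^{2n-8}.$$
*Conditionally on this event, with probability $1-O(e^{-cn})$, there is exactly one mate, it comes from a twin switch, and it is not isomorphic to the original digraph.*

For $p=\frac12$, the main term is $\frac12n(n-1)(n-2)(n-3)4^{-n}$.

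*Proof.* Apply Theorem 1(b) with $e^{-K}<\theta^2$. It remains to consider the polynomially many nonzero differences $E=B-A$ with zero diagonal and at most $M$ nonzero entries.

1) *Only twin switches matter.* Let $R$ and $S$ index the nonzero rows and columns of $E$. If $S=\{k\}$ and $E_{ik}\ne0$, the unit diagonals give $(BB^\top-AA^\top)_{ik}=E_{ik}\ne0$, which is impossible for a mate. Hence $|S|\ge2$, and likewise $|R|\ge2$.

For $t\notin R\cup S$, the relation $A+E\sim A$ puts row $t$ of $A$ in $\ker E$ and column $t$ in $\ker E^\top$. These conditions involve disjoint sets of off-diagonal entries. Therefore
$$\mathbb P(A+E\sim A)\le\big(\beta(E)\beta(E^\top)\big)^{n-2M},$$
where $\beta(E)=\Pr(Ea=0)$ for a vector $a$ with independent Bernoulli$(p)$ entries.

If $\operatorname{rank}E\ge2$, two coordinates of a solution are determined by the others, so $\beta(E)\le\max(p,q)^2<\theta$. Otherwise $E=uv^\top$ with $u,v\in\{0,\pm1\}^n$. If $|v|\ge3$, then (3) gives $\beta(E)\le\theta_3<\theta_2=\theta$. If $|v|=2$, then $\beta(E)=q^2$ when the two signs agree, and $\beta(E)=\theta$ when they differ.

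The same bounds hold for $E^\top$. Outside an event of probability $O(\theta^{2n}e^{-cn})$, every mate therefore has $E=(\mathbf e_j-\mathbf e_i)(\mathbf e_k-\mathbf e_l)^\top$. The zero diagonal makes the four indices distinct. For this $E$, the conditions that $A+E$ is binary and $A+E\sim A$ say precisely that we have a twin switch.

2) *Counting switches.* There are $\frac12n(n-1)(n-2)(n-3)$ possible switches. Each prescribes two ones and two zeros in $\{i,j\}\times\{k,l\}$. Because of the unit diagonal, it also requires $A_{ij}=A_{ji}=A_{kl}=A_{lk}=1$. The remaining conditions are $2(n-4)$ independent equalities between pairs of entries. Its probability is thus $p^6q^2\theta^{2n-8}$.

In a given digraph, either the row pair or the column pair determines the switch. Two different switches therefore impose two different equalities on each of at least $2(n-8)$ lines, with disjoint sets of entries for different lines. Their joint probability is at most $\max(\theta^2,p^3+q^3)^{2n-16}$, and this maximum is less than $\theta$. The Bonferroni inequalities give the formula and the uniqueness of the mate.

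3) *Non-isomorphism.* Condition on a given switch. The off-diagonal entries outside rows $i,j$ and columns $k,l$ remain independent Bernoulli$(p)$ variables, independent of the other entries. Every vertex has at least $n-3$ such positions in its row or in its column.

A permutation $\varphi$ moving $s\ge2$ vertices thus moves at least $s(n-3)/2$ of these positions. Since a graph of maximum degree two is $3$-colourable, we can choose a set $F$ of at least a third of them with $\varphi(F)\cap F=\emptyset$. If $\varphi$ is an isomorphism from $A$ to $A+E$, the entries on $F$ are determined by those outside $F$. So an isomorphism exists with probability at most
$$\sum_{s\ge2}n^s\max(p,q)^{s(n-3)/6}=O(e^{-cn}).$$
Summing over the switches completes the proof. ∎

**Corollary 1.** *For fixed $p\in(0,1)$, an $n\times n$ matrix with independent Bernoulli$(p)$ entries has a Gram mate with probability*
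$$\big(1+O(e^{-cn})\big)\,2\binom n2^2p^2q^2\,\theta^{2n-4}.$$

*Proof.* Averaging over the diagonal shows that Theorem 1(b) holds under $\mu$. The difference of two Gram mates has zero line sums, so again $|R|,|S|\ge2$. Steps 1 and 2 above now apply, except that the row and column indices of a switch may overlap. There are $2\binom n2^2$ switches, each of probability $p^2q^2\theta^{2n-4}$. ∎

## 4 Illustration examples

### 4.1 Example 1: a determined digraph

The six-vertex example of [16] has arcs
$$a\to b,\quad c\to a,\quad c\to d,\quad c\to f,\quad d\to e,\quad e\to c.$$
Here $H$ is the underlying graph, and $ab$, $ac$, $cf$ are free. By (13), $W^y_{af}=1$ forces $c\to a$ and $c\to f$. Then $W^x_{bc}=0$ forces $a\to b$, while $W^y_{ad}=1$ and $W^y_{ae}=0$ give $W_{cd}=1$ and $W_{ce}=0$.

By (12), the values $W^x_{cd}=W^y_{ce}=W^x_{ce}=W^x_{de}=1$ give in turn $W_{dc}=0$, $W_{ec}=1$, $W_{ed}=0$ and $W_{de}=1$. The digraph is determined.

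### 4.2 Example 2: a twin switch

Take the arcs $1\leftrightarrow2$, $3\leftrightarrow4$, $3\to5$, $5\to1$, $1\to3$ and $2\to4$. The last two form a twin switch. The digraph and its mate are both strongly connected. They are not isomorphic, since only the first contains a directed triangle.

### 4.3 Example 3: mates of different sizes

On $\mathbb Z_7$, take the arcs $t\to t+1$ and $t\to t+3$. Then $I+W$ is an incidence matrix of the Fano plane, so $W^x=W^y=J-I$. On $\{1,\dots,7\}$, take instead $2\to1$ together with $1\to t$ and $t\to2$ for $3\le t\le7$. Again $W^x=W^y=J-I$.

The first digraph has $14$ arcs and the second has $11$. The almost full row in the second matrix is the kind of degeneracy that the proof of Lemma 3(i) must exclude.

## 5 Final remarks

1) Under any fixed clustering rule, mates receive the same framelet system in [16]. Theorems 2 and 3 measure the loss in the symmetrization step only. The subsequent clustering may discard more.

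2) The hypothesis $\limsup p<1$ cannot simply be dropped. If $1-p=n^{-7/4}$, the missing arcs form a large matching with high probability, and any two of them give a twin switch. We have not located the transition near $p=1$.

3) The proof of Theorem 1 does not give an efficient algorithm. We do not know whether a dense random digraph can be recovered from (1) in polynomial time.

## 6 Proofs

*Proof of Lemma 1.* Let $\mathcal F$ be either $\{g\le\bar g-t\sqrt m\}$ or $\{g\ge\bar g+t\sqrt m\}$, and assume it is nonempty. Let $\Delta$ be the Hamming distance from $\Xi$ to $\mathcal F$. In the two cases, respectively,
$$g\le\bar g-t\sqrt m+\sqrt{\Delta/(dq)},\qquad g+\sqrt{\Delta/(dq)}\ge\bar g+t\sqrt m.$$
Taking $L_2$ norms gives $\mathbb E\Delta\ge u:=t^2mdq$ in both cases.

Freedman's inequality [8] states that a martingale with increments bounded by $1$ and total conditional variance at most $v$ drops by $u$ with probability at most $\exp(-u^2/(2(v+u)))$. The entry-by-entry Doob martingale of $\Delta$ satisfies these conditions with $v=mnpq=mdq$. Hence $\Pr(\mathcal F)=\Pr(\Delta=0)\le\exp(-t^4mdq/4)$. ∎

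*Proof of Lemma 2.* Let $m_j$ be the columns of $M$, and let $\xi$ be uniform on the corresponding torus. By Fourier inversion, the left side of (2) is at most
$$\mathbb E\prod_j|1+\lambda e^{2\pi i\langle\xi,m_j\rangle}|.$$
Within one group, the variables $\langle\xi,m_j\rangle$ are independent and uniform modulo $1$, because every nontrivial character of them has mean zero. Hölder's inequality across the $L$ groups gives (2).

Taking $\lambda=p/q$ gives the first bound in (3). For the second,
$$\theta_L=\int_0^1(1-4pq\sin^2\pi t)^{L/2}dt\le\int_0^1\frac{dt}{1+2Lpq\sin^2\pi t}=(1+2Lpq)^{-1/2}.\qquad∎$$

*Proof of Lemma 3.* We let $\mathcal A$ consist of those $A$ for which the events imposed below hold for both $A$ and $A^\top$.

We use the following bound from [3, Corollary 3.12 and Remark 3.13]. If an $n\times n$ matrix has independent centred entries of modulus at most $1$ and variance at most $p$, then its norm exceeds $C\sqrt d+t$ with probability at most $2ne^{-ct^2}$. The fixed diagonal contributes at most $1$ to the norm. We may therefore impose $\|A-pJ\|\le C\sqrt d$ with the required failure probability. In (S), Chernoff's bound also lets us impose line sums in $[d/2,2d]$.

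1) *Line sums of $B$.* In (D), they are at most $n\le Cd$. Consider (S), and let $r_i$ and $s_k$ be the row and column sums of $B$. Summing off-diagonal entries of the Gram matrices gives, for every row $i$ and column $k$,
$$\sum_lB_{il}(s_l-1)\in[d^2/5,4d^2],\qquad\sum_jB_{jk}(r_j-1)\in[d^2/5,4d^2].\tag{14}$$
In particular $\sum_ks_k(s_k-1)\le4nd^2$, so $\sum_ks_k\le3nd$.

Let $b$ be a row of $B$ with sum $t$, and put $v=b-(t/n)\mathbf 1$. Since $Jv=0$ and $B^\top B\preceq A^\top A+\operatorname{diag}(s_k)$,
$$t^2(1-t/n)^2=\langle b,v\rangle^2\le\|Av\|^2+\sum_ks_kv_k^2\le Cdt+(t+4d^2)+\frac{3dt^2}n.$$
Thus either $t\le Cd$ or $t\ge n-C\sqrt{dn}$. In the second case, call the row *long*. Two long rows would have inner product greater than $2d$, so there is at most one. Suppose there is one.

If $d^2>\frac1{10}n\log n$, the second relation in (14) gives $d^2/5\le n+Cds_k$, so $s_k\ge cd$ for all $k$. The long row then violates the first relation in (14), because $d=o(n)$.

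If $d^2\le\frac1{10}n\log n$, consider the column pairs $(1,2),(3,4),\dots$ of $A$. Independently, each is orthogonal with probability at least $q^2(1-p^2)^n\ge n^{-1/9}$. We may impose that at least $n^{7/8}$ of them are orthogonal. The long row has only $O(\sqrt{dn})=o(n^{7/8})$ zeros, so it has ones in both columns of such a pair. This contradicts $B\sim A$.

Hence all row sums of $B$ are at most $Cd$, and by symmetry so are all column sums.

2) *The norm of $B-pJ$.* The matrix $D=BB^\top-AA^\top$ is diagonal, with $\|D\|\le Cd$. Put $Q=I-J/n$. Then $\|QB\|^2\le\|QA\|^2+Cd\le Cd$, and likewise $\|BQ\|^2\le Cd$. If $p'$ is the mean entry of $B$, then
$$B-p'J=QB+(I-Q)BQ,$$
so $\|B-p'J\|\le C\sqrt d$. Since $\big|\|B\|-\|A\|\big|\le\|D\|^{1/2}$, we also get $n|p'-p|\le C\sqrt d$. This proves (i) and fixes $C_0$.

3) *Proof of (ii).* The diagonal of $D$ is $(B-A)\mathbf 1$, so $\|D\|_F\le C\sqrt{dn}$. The matrix $T=YY^\top-XX^\top$ has bounded operator norm. It differs from $QTQ=QDQ/(dq)$ by a matrix of rank at most two. Hence $\|T\|_F\le C\sqrt{n/d}$.

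The Powers–Størmer inequality [13] states that $\|S_1^{1/2}-S_2^{1/2}\|_F^2\le\operatorname{tr}|S_1-S_2|$ for positive semidefinite $S_1,S_2$. It gives
$$\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_F^2\le\sqrt n\,\|T\|_F\le Cn/\sqrt d.$$
The polar decompositions of $X$ and $Y$ now yield $O_*$.

4) *Proof of (iii).* Fix $v$ with $|v|=s$ in the stated range. Each row of $A$ has at least $s-1$ random entries on the support of $v$. By (3), the first $k_0$ rows are all orthogonal to $v$ with probability at most $(1+spq)^{-k_0/2}$.

If $p>\log^{-4}n$, then $spq\ge n^{1/3}$. Summing over $v$ gives at most $3^n\exp(-n\sqrt{\log n}/6)=O(e^{-Kn})$.

If $p\le\log^{-4}n$, we are in (S), and the bound for one $v$ is at most
$$\exp(-ck_0\min(1,sp))\le\exp(-cs\log^2n).$$
There are at most $(2n)^s$ such vectors, so the sum over $s$ is $o(1)$. ∎
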